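# Bits and Local Examples Multiply: Federated Learning of Linear Models with Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning restricts what a client may transmit but lets it compute freely on its own data. Random-subspace methods such as MAPO rely on this asymmetry, yet their analyses do not say how much communication local data can replace. We answer this question for linear predictors with Lipschitz, smooth, possibly nonconvex losses, with features and comparators in the unit ball of any dimension. Suppose each client holds $m$ independent examples from a common distribution and exchanges at most $k\gtrsim\log m$ bits during all of training. With shared randomness and a sufficiently large polynomial number of clients, the minimax excess risk is $1/\sqrt{k(k+m)}$, up to logarithmic factors. For $m\gg k$, this beats both the rate $1/k$ of a frozen random subspace and the rate $1/\sqrt m$ of a client training alone. The upper bound uses *stable relay*, in which one client hashes a synthetic example and other clients recover it from their own data. The lower bound holds even for convex population risks, and for nonconvex risks even with free downloads. The protocol takes exponential time.

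## 1 Introduction

In federated learning (FL), a server trains a model by exchanging messages with clients that keep their data (McMahan et al., 2017). A device may store many examples while having very little bandwidth.

Model-Agnostic Projection Optimization (MAPO; Anonymous, 2026) addresses this by letting clients optimize a few coefficients in a fresh random subspace. Its authors argue that optimizing under the communication constraint is better than compressing afterwards. Their theorem, however, treats one local gradient step, where the two approaches coincide. We study the underlying question for all protocols. A client holds $m$ examples, and $k$ denotes its *lifetime* budget in bits.

**Challenges.** For linear models with smooth losses, three obstacles arise.

(i) A frozen random subspace with about $k$ coordinates gives excess risk $\tilde O(1/k)$. This is an approximation error, so additional examples do not remove it.

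(ii) A client training alone reaches $O(1/\sqrt m)$. Averaging local models reduces their variance but leaves their bias.

(iii) The usual remedy is to synchronize a global model. This fails when the model is longer than a client's entire budget.

We therefore ask: *Can clients that never send or receive a whole model jointly beat both rates, and by how much?*

**Key Ideas.**

(i) Clients fit similar *synthetic* distributions to their data. A short hash of one client's synthetic example then identifies it to other clients, each of which uploads one of its bits.

(ii) A constant fraction of the synthetic examples may be impossible to relay. We fit batches of examples at several scales and use signed weights to compensate for the missing ones.

(iii) Fresh subspaces split the risk into a coarse term and a sequence of corrections. At dimension $n$, smoothness makes the correction of size about $1/n$, and the relay estimates it with relative error about $n/\sqrt{km}$. Every scale thus contributes about $1/\sqrt{km}$.

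**Summary of Contributions.** All results assume i.i.d. data and shared randomness. The upper bounds use polynomially many clients and at least logarithmically many bits.

- For any $2^b$ models with bounded losses on $a$-bit examples, and $k\le a$, the server can estimate all risks simultaneously within $\tilde O(\sqrt{ab/(km)})$ (Theorem 3.5).
- For bounded linear models with Lipschitz, smooth losses, excess risk $\tilde O(1/\sqrt{k(k+m)})$ is achievable, counting both uploads and downloads (Theorem 4.4).
- This rate is optimal up to logarithmic factors (Theorem 4.5). Protocols that encode examples separately remain limited to $\tilde\Omega(1/k)$ in the worst case (Corollary 4.6).

## 2 Background and Related Work

We first review lower bounds, and then the methods from which the relay borrows.

### 2.1 One Example vs. Many Examples per Client

Konečný et al. (2016) distinguish sketched from structured updates, and Li et al. (2018) study training in random subspaces. With one example per client, short messages can force exponentially many clients. Steinhardt et al. (2016) show this for parities. Dagan & Feldman (2020) show it for non-interactive learning of convex linear models.

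Several examples per client have been studied for parametric estimation (Braverman et al., 2016; Acharya et al., 2021) and one-shot optimization (Zhang et al., 2013; Salehkaleybar et al., 2021). Feldman & Ghazi (2017) show that queries on larger tuples can be exponentially more powerful. We know of no earlier dimension-free guarantee in our setting that beats the smaller of $1/k$ and $1/\sqrt m$ by more than logarithmic factors.

Our hard instances are periodic neurons, related to those of Song et al. (2021). Their analysis concerns the communication needed to detect a correlation (cf. Hadar et al., 2019) and uses an inequality of Beckner (1975).

### 2.2 Agreeing on a Model vs. Agreeing on an Example

Replicable learning and correlated sampling let clients with independent data select the same hypothesis (Ghazi et al., 2021; Impagliazzo et al., 2022; Bun et al., 2023). Each client must then be able to solve the problem alone. Our clients agree only on a synthetic example for a small correction term.

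We use entropy-regularized fitting (Dudík et al., 2007; see also Hardt & Rothblum, 2010), replace-one stability (Bousquet & Elisseeff, 2002), and sampling by hashing (Braverman & Rao, 2014). We also use Maurey's sparsification (Pisier, 1981) and antithetic multilevel differences (Giles & Szpruch, 2014). The batch construction that compensates for relay failures, and the resulting rate, appear to be new.

**Table 1:** Excess risk under the assumptions of Section 4, omitting logarithms.

| Method | Excess risk |
|---|---|
| Frozen random subspace | $1/k$ |
| One client training alone | $1/\sqrt m$ |
| Stable relay with fresh subspaces | $1/\sqrt{k(k+m)}$ |
| Lower bound for all protocols | $1/\sqrt{k(k+m)}$ |

## 3 Stable Relay

This section constructs the relay for an arbitrary finite family of bounded functions. We write $Pq$ for the integral of $q$ under $P$.

**Definition 3.1.** *In a **$k$-bit protocol**, each client exchanges at most $k$ bits with the server in total. Its messages depend only on its data, shared and private randomness, and its conversation so far. The conversation and shared randomness determine who speaks next. The server may interleave conversations arbitrarily, and any timing information it conveys counts as communication. In a **$k$-upload protocol**, downloads are free and the server requests at most $k$ bits from each client.*

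The argument has three steps: fitting a stable distribution, finding weights, and delivering an example. Proofs are in Appendix A. Let $\mathsf D(\mu,\mu')=\mathrm{KL}(\mu\|\mu')+\mathrm{KL}(\mu'\|\mu)$.

**Lemma 3.2 (Stable Fit).** *Let $\mathcal F$ be a nonempty family of subsets of a finite set $\mathcal X$. Let $H_1,H_2>0$ satisfy $\ln|\mathcal X|\le H_1$ and $\ln|\mathcal F|\le H_2$. There is a map from samples $S\in\mathcal X^n$ to strictly positive distributions $\mu_S$ such that:*

*(i) $\mu_S(F)\ge\hat P_S(F)-1/20$ for all $F\in\mathcal F$, where $\hat P_S$ is the empirical distribution;*

*(ii) for independent i.i.d. samples $S,S'$ from any common distribution, $\mathbb E\,\mathsf D(\mu_S,\mu_{S'})\le3200H_1H_2/n$.*

**Parameters.** Let $\mathcal Z=\{0,1\}^a$, and let $\mathcal Q$ contain at most $2^b$ functions $\mathcal Z\to[-1,1]$, with $a,b\ge1$. Each client holds $m$ independent draws from an unknown $P$ on $\mathcal Z$. Put $\Lambda=\ln(3abm)$ and assume $C\Lambda\le k\le a$. Set $R=\lceil C_0\Lambda\rceil$, and let $J$ be the largest integer with

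$$\Delta:=2^{-J}\ \ge\ C_1\Lambda^{3/2}\sqrt{ab/(km)}.\tag{1}$$

The large absolute constants $C_0,C_1,C$ are chosen in that order. We assume $J\ge1$, since otherwise the zero estimate proves Theorem 3.5. For $j=1,\dots,J$, set

$$B_j=2^{J-j},\qquad r_j=128J4^j,\qquad n_j=\Big\lfloor\frac m{(R+1)B_j}\Big\rfloor,\qquad V=\frac{16J}\Delta .$$

**Local fits.** For each average $g$ of $r_j$ members of $\mathcal Q\cup(-\mathcal Q)$, with repetitions allowed, define the set of batches

$$F_g=\{\mathbf z\in\mathcal Z^{B_j}:\ \max_i g(z_i)>2^{-j}/2\}.$$

These sets form $\mathcal F_j$. A *level-$j$ fit* applies Lemma 3.2 to $n_j$ disjoint batches of a client's examples, with $\mathcal F=\mathcal F_j$, $H_1=aB_j$ and $H_2=2br_j$.

A *leader* computes, for each $j$, fits $\mu_j,\mu_j^1,\dots,\mu_j^R$ on disjoint parts of its data. A fit $\mu'$ *covers* $\mathbf z$ if $\mu'(\mathbf z)\ge e^{-k/2}\mu_j(\mathbf z)$. The *safe set* $G_j$ consists of the batches covered by at least half of $\mu_j^1,\dots,\mu_j^R$.

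Draw $j$ uniformly from $[J]$, $i$ uniformly from $[B_j]$, and $\mathbf z\sim\mu_j$. Given the leader's data, define the sub-probability measure

$$\nu(\cdot)=\Pr(\mathbf z\in G_j,\ z_i\in\cdot).$$

**Proposition 3.3 (Weights on Safe Examples).** *Let $\hat P$ be the leader's empirical distribution. With probability at least $1/2$, some $w:\mathcal Z\to[-1,1]$ satisfies*

$$\max_{q\in\mathcal Q}|\hat Pq-V\nu(wq)|\le6J\Delta.\tag{2}$$

A leader can check (2) without knowing $P$. We call it *active* if such weights exist.

> **Algorithm 1: Stable Relay**
>
> Use $M=\lceil bV^2/\Delta^2\rceil$ independent groups. Each has one leader and $R$ helpers for each of the $a$ bit positions.
>
> **Shared randomness, per group:** $j$ and $i$ as above, independent $\mathrm{Exp}(1)$ variables $E_{\mathbf u}$ for $\mathbf u\in\mathcal Z^{B_j}$, and a uniformly random hash from $\mathcal Z^{B_j}$ to $\{0,1\}^{k-2}$.
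>
> **Leader:** If (2) is infeasible, report "inactive". Otherwise choose $w$ using only the local data, and let $\mathbf z=\arg\min_{\mathbf u}E_{\mathbf u}/\mu_j(\mathbf u)$. If $\mathbf z\notin G_j$, set $\sigma=0$. If $\mathbf z\in G_j$, draw $\sigma\in\{\pm1\}$ with mean $w(z_i)$. Upload $\sigma$ and the hash of $\mathbf z$.
>
> **Server:** Forward the hash to the group's helpers.
>
> **Helper:** Compute a level-$j$ fit $\mu'$ and the list $\{\mathbf u:E_{\mathbf u}\le Re^{k/2}\mu'(\mathbf u)\}$. If a listed $\mathbf u$ matches the hash, upload the assigned bit of $u_i$. Otherwise report "no match".
>
> **Server:** Assemble $z_i$ from the replies. Let $\hat G(q)$ be the average of $V\sigma q(z_i)$ over active groups, clipped to $[-1,1]$. Replace undefined values by zero.

The exponential race gives $\mathbf z\sim\mu_j$. Every client uses at most $k-2$ hash bits and two further bits.

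**Proposition 3.4 (Delivery).** *In each group, the probability that the leader uploads $\sigma=\pm1$ and the server fails to recover $z_i$ is at most $3ae^{-R/8}+4aR^2e^{-k/6}$.*

**Theorem 3.5 (Estimating All Risks).** *If $C\Lambda\le k\le a$, there is a $k$-bit protocol with at most $(3abm)^C$ clients such that, for every $P$,*

$$\mathbb E\max_{q\in\mathcal Q}|\hat G(q)-Pq|\le C\Lambda^{5/2}\sqrt{\frac{ab}{km}}.$$

### 3.1 Application to Communication-Efficient FL

Theorem 3.5 makes no architectural assumption, but by itself it does not beat the accuracy of one client. The gain comes from applying it to small corrections.

Let $s_1,s_2$ estimate a prediction $\langle W,x\rangle$ using two fresh $n$-dimensional sketches. Doubling the sketch dimension changes the expected loss by the mean of

$$\delta_n=\ell\Big(\frac{s_1+s_2}2,y\Big)-\frac{\ell(s_1,y)+\ell(s_2,y)}2.\tag{3}$$

For a smooth loss, $\delta_n=\tilde O(1/n)$ with high probability. It depends on only $\tilde O(n)$ bits of the example and of the model. Clients upload the coarsest sketches directly, and the relay estimates the corrections.

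## 4 Minimax Analysis

For a predictor $h$, let $\mathcal L(h)=\mathbb E_P\,\ell(h(x),y)$. We identify $W\in\mathbb R^d$ with the predictor $\langle W,\cdot\rangle$, and put $\mathcal L^*=\min_{\|W\|\le1}\mathcal L(W)$.

**Assumption 4.1.** *Examples satisfy $\|x\|\le1$. Labels lie in a fixed finite set, on whose size constants may depend.*

**Assumption 4.2.** *For every label $y$, both $\ell(\cdot,y)$ and its derivative are 1-Lipschitz on $\mathbb R$.*

**Assumption 4.3.** *Each of $N$ clients holds $m$ examples. All $Nm$ examples are independent draws from $P$.*

**Theorem 4.4 (Upper Bound).** *Under Assumptions 4.1 to 4.3, let $k\ge C\ln(2m)$ and $N\ge(k+m)^C$. For every $d$ and $\ell$, some $k$-bit protocol outputs $\hat W\in\mathbb R^d$, of unrestricted norm, such that for every $P$,*

$$\mathbb E\,\mathcal L(\hat W)-\mathcal L^*\le\frac{C\ln^7(k+m)}{\sqrt{k(k+m)}}.$$

*The protocol consists of an upload, a download and a second upload, on a fixed schedule.*

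**Theorem 4.5 (Lower Bound).** *Let $k,m,N\ge1$ and $L=\lceil\log_2(40Nm)\rceil$. In each case below there are a loss and a family of distributions satisfying Assumptions 4.1 to 4.3, in dimension $O(k+L)$ and with at most four labels. Every protocol of the stated kind, even one that outputs an arbitrary predictor $h$, satisfies*

$$\mathbb E\,\mathcal L(h)-\mathcal L^*\ge\frac c{L^2\sqrt{k(k+m)}}$$

*on some distribution in the family, where $c>0$ is absolute.*

*(a) The protocol is a $k$-bit protocol. Every population risk in the family is convex on the unit ball.*

*(b) The protocol is a $k$-upload protocol. The risks may be nonconvex.*

For polynomial $N$ in the range of Theorem 4.4, the two bounds agree up to logarithmic factors.

Call a protocol *per-example* if each example is encoded into at most $k$ bits in total, and uploads are computed from these codes alone. A code may depend on downloads, but may not directly use the client's other examples.

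**Corollary 4.6.** *(i) Every per-example protocol has worst-case excess risk at least $c/(L^2k)$, whatever the value of $m$. (ii) If the loss is only required to be 1-Lipschitz, every $k$-upload protocol has worst-case excess risk at least $c/(L\sqrt{k+m})$.*

The proofs are in Appendices B and C.

## 5 Results and Discussion

**The exchange rate.** Up to logarithms, and for $m\le\epsilon^{-2}$, the lifetime budget needed for excess risk $\epsilon$ with polynomially many clients is

$$k\approx\min\Big\{\frac1\epsilon,\ \frac1{m\epsilon^2}\Big\}.$$

Local data gives no worst-case saving until $m\approx1/\epsilon$. Beyond that point, the budget falls in inverse proportion to $m$. For $m=k^2$, both baselines in Table 1 give $1/k$, whereas the optimal rate is $k^{-3/2}$.

**Joint local computation.** One-step MAPO averages projected gradients of individual examples. When these are computed at finite precision, it is a per-example protocol, and Corollary 4.6(i) applies. For $m\ge k$, processing examples jointly improves the worst-case excess risk by a factor of about $\sqrt{m/k}$. Corollary 4.6(ii) shows that the product law fails without smoothness.

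**Limitations.** The protocol takes exponential time, uses ideal shared randomness, and needs a large polynomial number of clients. It does not cover heterogeneous clients, and we do not claim that MAPO with several local steps attains its rate. The upper bound includes convex losses such as the logistic loss. However, the losses in Theorem 4.5(a) are convex only after averaging over labels, so the optimal rate for individually convex losses remains open.

## 6 Conclusion

For bounded linear models with smooth losses and many i.i.d. clients, the optimal excess risk is $1/\sqrt{k(k+m)}$ up to logarithms. Local examples substitute for communication by giving clients enough common knowledge to decode one another's short messages. Whether this gain is possible in polynomial time, even for convex losses, is a natural next question.

## A Proof of Lemmas and Propositions

We repeatedly use a standard consequence of Hoeffding's lemma. For $n$ i.i.d. samples and $T$ functions bounded in absolute value by $B$,

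$$\mathbb E\max_f|\hat Pf-Pf|\le B\sqrt{2\ln(2T)/n}.\tag{4}$$

### A.1 Proof of Lemma 3.2

Put $\tau_1=40H_1$ and $\tau_2=40H_2$. For distributions $\mu$ on $\mathcal X$ and $\lambda$ on $\mathcal F$, define

$$\Psi(\mu,\lambda)=\sum_F\lambda_F\big(\hat P_S(F)-\mu(F)\big)+\frac{\mathrm{KL}(\mu\|\mathrm{unif})}{\tau_1}-\frac{\mathrm{KL}(\lambda\|\mathrm{unif})}{\tau_2}.$$

This function is strictly convex in $\mu$ and strictly concave in $\lambda$. It has a unique saddle point $(\mu_S,\lambda_S)$, whose coordinates are positive.

*Accuracy.* Comparing with the point mass at $F$ and with $\hat P_S$ gives

$$\hat P_S(F)-\mu_S(F)-\tfrac1{40}\le\Psi(\mu_S,\delta_F)\le\Psi(\hat P_S,\lambda_S)\le\tfrac1{40}.$$

*Stability.* The saddle-point equations are

$$\frac{\ln\mu(x)}{\tau_1}=\sum_F\lambda_F1_F(x)+\text{const},\qquad\frac{\ln\lambda_F}{\tau_2}=\hat P_S(F)-\mu(F)+\text{const}.$$

Subtract the equations for $S'$ from those for $S$. Pair the first difference with $\mu_S-\mu_{S'}$ and the second with $\lambda_S-\lambda_{S'}$. On adding, the constants and bilinear terms cancel:

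$$\frac{\mathsf D(\mu_S,\mu_{S'})}{\tau_1}+\frac{\mathsf D(\lambda_S,\lambda_{S'})}{\tau_2}=\langle\lambda_S-\lambda_{S'},\hat P_S-\hat P_{S'}\rangle.\tag{5}$$

Here measures are viewed as vectors indexed by $\mathcal F$.

Pinsker's inequality gives $\mathsf D\ge\|\cdot\|_1^2$. By (5), replacing one sample point therefore changes $\lambda_S$ by at most $\tau_2/n$ in $\ell_1$. Let $S^{(i)}$ replace $x_i$ by an independent copy, and let $P$ be the sampling distribution. Then

$$\mathbb E\langle\lambda_S,\hat P_S-P\rangle=\frac1n\sum_i\mathbb E\langle\lambda_S-\lambda_{S^{(i)}},\delta_{x_i}\rangle\le\frac{\tau_2}n.$$

For independent $S,S'$, the right side of (5) has expectation $2\mathbb E\langle\lambda_S,\hat P_S-P\rangle$. Hence $\mathbb E\,\mathsf D(\mu_S,\mu_{S'})\le2\tau_1\tau_2/n$. □

### A.2 Proof of Proposition 3.3

By (1) and $k\le a$,

$$m\ge C_1^2\Lambda^34^Jab/k\ge C_1^2\Lambda^34^Jb.\tag{6}$$

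For large $C_1$, this implies $1/\Delta\le\sqrt m$, $J\le\Lambda$, and $n_j\ge m/(4RB_j)$.

*Step 1 (three good events).* We show that each of the following fails with probability at most $1/8$:

- (E1) $\mu_j(F)\ge P^{\otimes B_j}(F)-3/20$ for all $j$ and $F\in\mathcal F_j$.
- (E2) $\mu_j(G_j)\ge4/5$ for all $j$.
- (E3) $e_0:=\max_q|\hat Pq-Pq|\le\Delta$.

By Lemma 3.2(i) and Hoeffding's inequality, (E1) fails with probability at most $\sum_j|\mathcal F_j|e^{-n_j/50}$. We have $\ln|\mathcal F_j|\le256\Lambda b4^j$, while (6) gives $n_j\ge C_1^2\Lambda^2b4^j/(8C_0)$. A large $C_1$ suffices.

For (E2), every summand of $\mathsf D(\mu,\mu')=\sum(\mu-\mu')\ln(\mu/\mu')$ is nonnegative. At an uncovered point the summand is at least $k\mu(\mathbf z)/4$. Thus one fit leaves mass at most $4\mathsf D/k$ uncovered. A point outside $G_j$ is uncovered by more than half of the held-out fits, so Lemma 3.2(ii) gives

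$$\mathbb E\,\mu_j(G_j^c)\le\frac8k\cdot\frac{6400\,abB_jr_j}{n_j}=O\Big(\frac{abRJ4^J}{km}\Big)=O\Big(\frac{C_0}{C_1^2\Lambda}\Big).$$

The middle step uses $B_j^24^j=4^J$, which makes the cost equal at all levels. Markov's inequality and a union bound over $J\le\Lambda$ levels prove the claim.

For (E3), inequality (4) gives $\mathbb Ee_0\le2\sqrt{b/m}\le\Delta/8$, and Markov's inequality applies.

*Step 2 (safe examples detect every large mean).* Assume the three events. Let $f\in\mathrm{conv}(\mathcal Q\cup-\mathcal Q)$ satisfy $Pf>5J\Delta$. Since $f\le1$, we have pointwise

$$f\le\Delta+\sum_{j=1}^J2^{-j}1\{f>2^{-j}\}.$$

Hence, for some $j$ and $t=2^{-j}$, we have $P(f>t)>4\Delta/t=4/B_j$.

Let $g$ average $r_j$ independent draws from a convex representation of $f$. For every $z$, Hoeffding's inequality gives

$$\Pr(|g(z)-f(z)|>t/4)\le2e^{-4J}\le\frac1{8JB_j}.$$

We can therefore fix $g$ with $(P+\nu)(|g-f|>t/4)\le1/(4JB_j)$. Then $P(g>t/2)\ge2/B_j$, so $P^{\otimes B_j}(F_g)\ge1-e^{-2}$. By (E1) and (E2),

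$$\mu_j(F_g\cap G_j)\ge1-e^{-2}-\tfrac3{20}-\tfrac15>\tfrac12.$$

It follows that $\nu(g>t/2)\ge1/(2JB_j)$, and then $\nu(f>t/4)\ge1/(4JB_j)$. Consequently

$$V\nu|f|\ge\frac{Vt}{16JB_j}=1\ge Pf.$$

*Step 3 (duality).* Step 2 shows that $Pf-V\nu|f|\le5J\Delta$ for every $f$ in the convex hull. The minimax theorem gives

$$\min_{w\in[-1,1]^{\mathcal Z}}\max_q|Pq-V\nu(wq)|=\max_f\big(Pf-V\nu|f|\big)\le5J\Delta.$$

Together with (E3), this proves (2). □

### A.3 Proof of Proposition 3.4

Given $j$ and $\mu_j$, call a batch *popular* if an independent level-$j$ fit covers it with probability at least $1/4$. Define $\mathbf z$ by the race even when the leader is inactive. Recovery can fail only through one of four events.

1. The batch $\mathbf z$ is safe but not popular. Given $j$, the held-out fits are independent of $(\mu_j,\mathbf z)$. Hoeffding's inequality bounds this probability by $e^{-R/8}$.
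2. The value $\min_{\mathbf u}E_{\mathbf u}/\mu_j(\mathbf u)$ exceeds $R$. This value is $\mathrm{Exp}(1)$, so the probability is $e^{-R}$.
3. The batch is popular, but for some bit position no helper's fit covers it. The probability is at most $a(3/4)^R$.
4. Some helper lists a different batch with the same hash. Each list has expected size at most $Re^{k/2}$, and the hash is independent of the lists and of $\mathbf z$. The probability is at most $aR^2e^{k/2}2^{-(k-2)}\le4aR^2e^{-k/6}$.

Suppose $\mathbf z$ is safe and none of these events occurs. Each position then has a helper with $E_{\mathbf z}\le R\mu_j(\mathbf z)\le Re^{k/2}\mu'(\mathbf z)$. This helper finds $\mathbf z$, and no helper returns a wrong bit. Adding the four bounds proves the claim. □

### A.4 Proof of Theorem 3.5

First use the true examples $z_i$ in the server's average. Given an active leader's data,

$$\mathbb E[V\sigma q(z_i)]=V\nu(wq).$$

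Conditional on being active, a group's term therefore has bias at most $6J\Delta+2\mathbb Ee_0\le7J\Delta$, for every $q$.

At least $M/4$ groups are active, except with probability $e^{-M/8}\le\Delta$. Given which groups are active, their terms are i.i.d. and bounded by $V$. When there are at least $M/4$, inequality (4) bounds the expected maximal sampling error by $4V\sqrt{b/M}\le4\Delta$.

Finally, $M\le257b\Lambda^2m^2$. For large $C_0$ and $C$, Proposition 3.4 shows that all required deliveries succeed except with probability $1/m\le\Delta$. Clipping bounds the error on exceptional events by 2.

The expected error is thus $O(J\Delta)$, which is the stated bound by the choice of $J$. The protocol uses $M(1+aR)$ clients. □

## B Proof of Theorem 4.4

Put $\varepsilon=1/(k+m)$, and in this appendix let $\Lambda=\ln(k+m)$. The hypothesis makes $k$ at least a large constant times $\Lambda$. Subtracting $\ell(0,y)$, we may assume $\ell(0,y)=0$.

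For a random sign vector $r$ and vectors $u,v$ in the unit ball, the product $\langle r,u\rangle\langle r,v\rangle$ has mean $\langle u,v\rangle$, variance at most 2, and sub-exponential norm $O(1)$.

*Step 1 (a finite problem).* Let $D=2(k+m)^2$, and let the shared matrix $\Phi\in\mathbb R^{D\times d}$ have independent entries $\pm1/\sqrt D$. Let $\Gamma$ be the intersection of $D^{-1}\mathbb Z^D$ with the unit ball. For $\|v\|\le1$, obtain $\tilde v\in\Gamma$ by projecting $\Phi v$ onto that ball and rounding toward zero.

Rounding moves a point by at most $\varepsilon$. Projection moves it by at most $\big|\|\Phi v\|^2-\|v\|^2\big|$. The variance bound therefore gives, for $u,v$ in the unit ball,

$$\mathbb E\|\tilde v-\Phi v\|^2\le4\varepsilon^2,\qquad\mathbb E|\langle\tilde u,\tilde v\rangle-\langle u,v\rangle|\le5\varepsilon.$$

Define $F(U)=\mathbb E_P\,\ell(\langle U,\tilde x\rangle,y)$ on $\Gamma$. Uniformly in $U$,

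$$\mathcal L(\Phi^\top U)\le F(U)+\mathbb E_P\|\tilde x-\Phi x\|.$$

Also, $\mathbb E\min_\Gamma F\le\mathcal L^*+5\varepsilon$. If $\hat U$ minimizes an estimate $\hat F$ and $\hat W=\Phi^\top\hat U$, then

$$\mathbb E\,\mathcal L(\hat W)-\mathcal L^*\le7\varepsilon+2\,\mathbb E\max_\Gamma|\hat F-F|.\tag{7}$$

We now condition on $\Phi$. Note that $\ln|\Gamma|\le D\ln(2D+1)$.

*Step 2 (the coarse term).* For a random sign matrix $A\in\{\pm1\}^{n\times D}$, let

$$F_n(U)=\mathbb E_{A,P}\,\ell(\langle AU,A\tilde x\rangle/n,\ y).$$

The sketched prediction is unbiased with variance at most $2/n$. Smoothness gives $|F_n-F|\le1/n$.

Entries of $AU$ and $A\tilde x$ are multiples of $1/D$ bounded by $\sqrt D$. One entry together with a label can be encoded exactly in $\kappa=O(\Lambda)$ bits. Put $n_0=\lfloor k/\kappa\rfloor\ge1$.

Each client in a first set uploads $(A\tilde x,y)$ for one example, using its own shared sketch with $n_0$ rows. The resulting losses are bounded by $D$. By (4), polynomially many clients estimate $F_{n_0}$ with expected uniform error at most $\varepsilon$. If $m\le k$, the total error is $O(\Lambda/k)$, and (7) finishes the proof. Assume from now on that $m>k$.

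*Step 3 (one correction).* Fix $n_0\le n\le m$. Let $A$ have $2n$ rows, and let $s_1,s_2$ be the predictions from its two halves. The difference (3) satisfies

$$\mathbb E\delta_n=F_{2n}(U)-F_n(U),\qquad|\delta_n|\le(s_1-s_2)^2/8\le D^2/2.$$

For fixed $U$ and $\tilde x$, Bernstein's inequality gives $\Pr(|s_1-s_2|>C'\Lambda/\sqrt n)\le\varepsilon^6$. Clipping $\delta_n$ to $[-c_n,c_n]$, where $c_n=C'^2\Lambda^2/n$, therefore changes its mean by at most $\varepsilon$.

Fix $A$. The clipped difference divided by $c_n$ is a $[-1,1]$-valued function of $(A\tilde x,y)$, indexed by $AU$. Theorem 3.5 applies with $a=b=2n\kappa\ge k$. It estimates the $P$-mean of the clipped difference, uniformly in $U$, with expected error

$$O\Big(c_n\Lambda^{5/2}\frac{n\kappa}{\sqrt{km}}\Big)=O\Big(\frac{\Lambda^{11/2}}{\sqrt{km}}\Big).$$

Repeat this with polynomially many independent sketches $A$ and disjoint clients, and average the estimates. By (4), sampling the sketches adds at most $\varepsilon$ to the expected uniform error.

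*Step 4 (telescoping).* Add the estimated corrections for $n=n_0,2n_0,4n_0,\dots$ until the final dimension is at least $m$. There are $O(\Lambda)$ corrections, and the remaining bias is at most $1/m$. Thus

$$\mathbb E\max_\Gamma|\hat F-F|=O\big(\Lambda^{13/2}/\sqrt{km}\big).$$

Substituting into (7) proves the bound. All parts run in parallel on disjoint clients, whose total number is polynomial in $k+m$. □

## C Proof of Theorem 4.5 and Corollary 4.6

### C.1 Setting and notation

Set

$$d=12(k+L),\qquad t=\sqrt{4L/d},\qquad p=1+t^2,\qquad\alpha=\tfrac12\sqrt{\frac k{k+m}},\qquad\omega=16dt.$$

Then $t<1$, $\omega\ge1$, and $\omega^2=O(kL^2)$. It suffices to prove an excess risk of order $\alpha/\omega^2$.

The hidden key is $K\sim\mathcal N(0,I_d)$. Let $Q$ be the law of $z=(X,\sigma,\xi)$, where $X\sim\mathcal N(0,I_d)$ and $\sigma,\xi$ are uniform signs, all independent. Write $\phi=t\langle K,X\rangle$. Given $K$ and $\theta\in\{-1,0,1\}$, examples have density

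$$\rho_\theta(K,z)=1+u(K,z)+\theta\alpha\sigma\cos\phi\tag{8}$$

with respect to $Q$. The function $u$, specified below, satisfies $|u|\le\alpha$ and $\mathbb E_Qu(K,\cdot)=0$ for every $K$.

### C.2 Short conversations cannot detect the oscillation

We use the following theorem of Beckner (1975). For $1<p\le2$, consider the Mehler operator that multiplies Hermite polynomials of degree $n$ by $(i\sqrt{p-1})^n$. It is a contraction from $L^p$ to $L^{p/(p-1)}$ of the standard Gaussian measure on $\mathbb R^d$.

**Lemma C.1.** *For bounded measurable $f,g$ and independent standard Gaussians $K,X$,*

$$\big|\mathbb E f(K)g(X)e^{i\phi}\big|\le p^{-d/2}\|\tilde f\|_p\|\tilde g\|_p,\qquad\text{where }\tilde f(v)=f(v/\sqrt p).$$

*Proof.* By Mehler's formula, the bilinear form of the operator has Lebesgue kernel

$$(2\pi)^{-d}p^{-d/2}\exp\Big(-\frac{\|v\|^2+\|v'\|^2-2it\langle v,v'\rangle}{2p}\Big).$$

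Apply it to $\tilde f,\tilde g$ and substitute $v=\sqrt pK$, $v'=\sqrt pX$. The result is $p^{d/2}\,\mathbb E f(K)g(X)e^{i\phi}$. Beckner's and Hölder's inequalities bound its modulus by $\|\tilde f\|_p\|\tilde g\|_p$. □

**Lemma C.2.** *Suppose one party holds $K$, another holds $m$ examples with density (8), and they exchange at most $k$ bits. Let $T\in[-1,1]$ be any function of $K$, the transcript and the coins. Then $|\mathbb E_\theta T-\mathbb E_0T|\le1/(40N)$.*

*Proof.* Fix the coins and let $S=(z_1,\dots,z_m)$. There are at most $2^k$ transcripts $\pi$. Their indicators factor as $f_\pi(K)g_\pi(S)$, where both factors are indicators and $\sum_\pi f_\pi g_\pi=1$. Telescoping gives

$$\prod_l\rho_\theta(K,z_l)-\prod_l\rho_0(K,z_l)=\sum_{l=1}^m\theta\alpha\sigma_l\cos\phi_l\ Y_l(K),$$

where $Y_l(K)=\prod_{j<l}\rho_\theta(K,z_j)\prod_{j>l}\rho_0(K,z_j)$.

In term $l$, fix all of $S$ except $X_l$. Apply Lemma C.1 to $Y_lT(\cdot,\pi)f_\pi$ and $g_\pi$, and sum over $\pi$. By Hölder's inequality, the contribution is at most

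$$p^{-d/2}\sum_\pi\big(\mathbb E\,\tilde Y_l^{\,p}\tilde f_\pi\tilde g_\pi\big)^{1/p}\le p^{-d/2}\,2^{k(1-1/p)}\|\tilde Y_l\|_p.$$

For $v\ge-1$, concavity of $(1+v)^{p-1}$ gives $(1+v)^p\le1+pv+(p-1)v^2$. Each $\rho_\theta-1$ has $Q$-mean zero and magnitude at most $2\alpha$. Thus, for every value of the key,

$$\mathbb E_QY_l^p\le(1+4\alpha^2t^2)^m\le e^{kt^2}.$$

Jensen's inequality gives $\mathbb E_Q\|\tilde Y_l\|_p\le e^{kt^2}$. Finally, $p\ge2^{t^2}$ and $1-1/p\le t^2$. Summing over $l$,

$$|\mathbb E_\theta T-\mathbb E_0T|\le m\,2^{-t^2(d/2-3k)}\le m\,2^{-dt^2/4}=m\,2^{-L}\le\frac1{40N}.\qquad\square$$

### C.3 Proof of Theorem 4.5

For $v\in\mathbb R^d$, let $\bar v=v/(4\sqrt d)$ if $\|v\|\le2\sqrt d$, and $\bar v=0$ otherwise. Use features $x=(\bar X,1/2)$ and labels $(\sigma,\xi)$. These are functions of $z$, so Lemma C.2 applies.

Put $s^*=\langle\bar K,\bar X\rangle$, so that $|s^*|\le1/4$. By Gaussian concentration, $\omega s^*=\phi$ except with probability $2e^{-d/2}$. Since $\mathbb E\cos2\phi>0$,

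$$\mathbb E[\cos\phi\cos(\omega s^*)]\ge\tfrac12-4e^{-d/2}\ge0.49.\tag{9}$$

**Part (a).** Take $u=2\alpha\xi s^*$ and draw $\theta$ uniformly from $\{\pm1\}$. Let $H(s)=s^2/2$ for $|s|\le1$, and $H(s)=|s|-1/2$ otherwise. The loss

$$\ell(s,(\sigma,\xi))=\tfrac14\big[2\alpha H(s)-\xi s-\sigma\omega^{-2}\sin(\omega s)\big]$$

satisfies Assumption 4.2. Its risk is given by

$$4\mathcal L(h)=\mathbb E_X\big[2\alpha(H(h)-s^*h)-\theta\alpha\omega^{-2}\cos\phi\,\sin(\omega h)\big].$$

For $|h|<1$, the integrand has second derivative at least $\alpha$ in $h$. Hence the risk is convex on the unit ball.

Let $\mathcal L^\circ=-\alpha\,\mathbb E(s^*)^2/4$. The comparator $W=(\bar K,\theta/(2\omega))$ lies in the unit ball and predicts $s^*+\theta/(4\omega)$. Averaging over $K$ and $\theta$ and using (9),

$$4(\mathbb E\mathcal L^*-\mathcal L^\circ)\le\frac\alpha{\omega^2}\Big(\frac1{16}-0.49\sin\frac14\Big)\le-\frac\alpha{20\omega^2}.$$

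For the protocol's output $h$, let $T=\mathbb E_X[\cos\phi\,\sin(\omega h)]\in[-1,1]$. Change the clients' parameter from $\theta$ to 0, one client at a time. At each change, a party holding $K$ can simulate the server and all the other clients. Lemma C.2 therefore gives $|\mathbb E_\theta T-\mathbb E_0T|\le1/40$.

Since $H(h)-s^*h\ge-(s^*)^2/2$ for every real $h$,

$$4(\mathbb E\mathcal L(h)-\mathcal L^\circ)\ge-\frac\alpha{2\omega^2}(\mathbb E_1T-\mathbb E_{-1}T)\ge-\frac\alpha{40\omega^2}.$$

The average excess risk is at least $\alpha/(160\omega^2)$, so some pair $(K,\theta)$ attains this bound.

**Part (b).** Take $u=0$, $\theta=1$, and $\ell(s,(\sigma,\xi))=-\sigma\omega^{-2}\cos(\omega s)$. Then

$$\mathcal L(h)=-\alpha\omega^{-2}T',\qquad T'=\mathbb E_X[\cos\phi\,\cos(\omega h)].$$

By (9), the comparator $(\bar K,0)$ gives $\mathbb E\mathcal L^*\le-0.49\,\alpha/\omega^2$.

Consider the joint law of the key, the coins and the full transcript. Call it $\Pi_0$ when all clients sample from $Q$, and $\Pi_1$ when all sample from (8). Call it $\Pi^j$ when only client $j$ samples from (8).

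Given the key and coins, the probability of a transcript factors over clients. Hence $d\Pi_1/d\Pi_0=\prod_jZ_j$, where $Z_j=d\Pi^j/d\Pi_0$. The inequality $(1-\prod_jZ_j)_+\le\sum_j(1-Z_j)_+$ yields

$$\|\Pi_1-\Pi_0\|_1\le\sum_j\|\Pi^j-\Pi_0\|_1.$$

For term $j$, condition on the coins and the other clients' data, which are independent of $K$. Client $j$'s uploads are then a function of its own data with at most $2^k$ values, and they determine the transcript. Lemma C.2 bounds the term by $1/(40N)$.

Under $\Pi_0$, the output is independent of $K$, so

$$|\mathbb E_0T'|\le\mathbb E e^{-t^2\|X\|^2/2}=p^{-d/2}\le1/40.$$

Thus $\mathbb E_1T'\le1/20$, and the average excess risk is at least $0.44\,\alpha/\omega^2$. □

### C.4 Proof of Corollary 4.6

(i) Give each example to its own client, which uploads that example's code. The server can then simulate the original protocol. This is a $k$-upload protocol with $Nm$ clients holding one example each. Apply Theorem 4.5(b), whose value of $L$ is unchanged.

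(ii) Multiply the loss in part (b) by $\omega$. The new loss is 1-Lipschitz, and the excess risk is at least $0.44\,\alpha/\omega\ge c/(L\sqrt{k+m})$. □
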